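# Prediction Balls Without Their Centers: Consistency and Minimax Rates in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural prediction region for a response in a metric space is the smallest ball around the conditional Fréchet mean that has conditional probability $1-\alpha$. Existing guarantees for this oracle ball assume that its center can be estimated. We show that this assumption can be impossible to meet, and that in convex metric spaces it is unnecessary. In every separable convex space, a conformal ball is consistent without smoothness or compactness, even if the Fréchet mean does not exist. In contrast, a unique Fréchet mean in a separable Banach space is estimable under all equivalent norms if and only if the space is reflexive. We then determine the minimax exponent for the oracle ball, in the worst case over equivalent norms, in every infinite-dimensional separable Banach space. It equals $1/(3q)$, where $q$ is conjugate to the Rademacher type of the dual, and it is attained by a conformal ball around a bagged Fréchet mean. In Hilbert space, an arbitrarily small change of the norm can slow the optimal rate from $n^{-1/2}$ to $n^{-1/6}$, up to logarithms.

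## 1 Introduction

### 1.1 Motivation and goal

Curves, probability distributions and graphs often appear as responses in regression. Lugosi and Matabuena (2025) quantify the uncertainty of such responses by metric balls. They estimate the conditional Fréchet mean $m$, calibrate a radius, and compare the result with an oracle ball. Their consistency theorems require $\mathbb E\,d(\widetilde m(X),m(X))\to0$, and their rates are expressed through this quantity.

All the geometry of the response space is contained in that hypothesis. Estimators that nearly minimize the Fréchet risk exist very generally. Without curvature or compactness, however, a near-minimizer may be far from $m$. This is a concern for the supremum norm, the $L^1$ norm and many matrix norms.

Our goal is to find out in which spaces the oracle ball can be learned, and how fast. The answer is different from the answer for its center.

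### 1.2 Notation and problem definition

Let $\mathcal X$ and $(\mathcal Y,d)$ be separable metric spaces. We observe $n$ independent copies of $(X,Y)$, where $\mathbb E\,d^2(Y,o)<\infty$ for some $o\in\mathcal Y$. The same metric defines the center and the ball. Fix $\alpha\in(0,1)$ and put $\tau=1-\alpha$. For measurable $f:\mathcal X\to\mathcal Y$, let
$$R(f)=\mathbb E\,d^2(Y,f(X)),\qquad \mathcal E(f)=R(f)-\inf_g R(g).$$
A minimizer $m$ is a conditional Fréchet mean, and we call $\rho=d(Y,m(X))$ the *oracle score*. Write $G_x(t)=\mathbb P(\rho\le t\mid X=x)$ and $r(x)=\inf\{t:G_x(t)\ge\tau\}$.

**Definition 1** (Lugosi and Matabuena). The oracle region is
$$C^\alpha(x)=\{y:\rho(x,y)\le r(x)\}=\mathcal B(m(x),r(x)).$$
The error of a data-dependent region $\widetilde C$ is
$$\varepsilon(\widetilde C)=\mathbb P\big(Y\in\widetilde C(X)\,\triangle\,C^\alpha(X)\mid\text{data}\big).$$
The region is consistent if $\mathbb E\,\varepsilon(\widetilde C)\to0$. The model is homoscedastic if $G_x=G$ does not depend on $x$.

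If $G_x(r(x))=\tau$, then $\varepsilon(\widetilde C)$ bounds the mean absolute deviation of the conditional coverage from $\tau$. In our lower bounds, $\widetilde C$ may be any jointly measurable, possibly randomized, set.

**Definition 2** (Takahashi, 1970). The space $\mathcal Y$ is *convex* if, for all $a,b\in\mathcal Y$ and $\lambda\in[0,1]$, some $c\in\mathcal Y$ satisfies
$$d(y,c)\le\lambda\, d(y,a)+(1-\lambda)\,d(y,b)\qquad\text{for all }y.$$

**Example 1.** Convex subsets of normed spaces are convex. They include continuous curves with the supremum metric, univariate Wasserstein spaces, and graph Laplacians with any matrix norm. Hadamard spaces are also convex.

In a convex space the oracle score is well defined even when $m$ is not.

**Lemma 1.** *If $\mathcal Y$ is convex, there is a unique $\rho=\rho(X,Y)\in L^2$ such that, for all measurable $f$,*
$$\mathbb E\big(d(Y,f(X))-\rho\big)^2\le\mathcal E(f).\tag{1}$$
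*Moreover, $\mathbb E\rho^2=\inf R$, and $\rho=d(Y,m(X))$ almost surely for every conditional Fréchet mean $m$.*

In convex spaces we define $C^\alpha$ through this $\rho$.

### 1.3 Contributions

1. **Consistency in every convex space.** We bound the error by the excess Fréchet risk (Theorem 2). We also obtain a consistent conformal ball for heteroscedastic data and arbitrary separable predictor spaces (Theorem 3).
2. **The limits of consistency.** Estimability of the center under all equivalent norms characterizes reflexivity (Theorem 4). Without convexity, the oracle ball itself may admit no consistent estimator (Theorem 5).
3. **The minimax exponent.** Our main result, Theorem 7, gives upper and lower bounds with the same exponent in every infinite-dimensional separable Banach space. Proposition 8 characterizes uniform learnability, for the error integrated over radii, in a single given convex space.

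### 1.4 General view of earlier work

The closest work is Lugosi and Matabuena (2025). Other conformal methods for random objects include Zhou and Müller (2024) and Qiu, Yao and Yu (2026). They target different regions, and their conditional guarantees use regularity in the covariates and restrictions on the complexity of the response space.

Jaffe (2024) proves consistency of empirical Fréchet means in many infinite-dimensional spaces. Dimension-free rates are known under curvature conditions or uniform convexity (Le Gouic et al., 2023; Bartl et al., 2025). Hundrieser, Eltzner and Huckemann (2024) show that *uniform* estimation fails near distributions with several means, whereas Theorems 4 and 5 exclude even pointwise consistency. Cohen and Kontorovich (2022) prove universal consistency in risk for metric losses, which does not imply convergence of the center.

Several of our tools are borrowed. Lemma 1 applies the projection inequality of convex least squares to distance functions. The topological approach to consistency goes back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Stabilization by bagging, including in Banach spaces, is studied by Soloff, Barber and Willett (2024). The use of stability in convex learning, and the resampling argument in Proposition 8, follow Shalev-Shwartz et al. (2010). Moment matching for $L^1$ functionals follows Lepski, Nemirovski and Spokoiny (1999).

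## 2 Mathematical models

The *conformal quantile* of $n$ scores is the $\lceil\tau(n+1)\rceil$-th smallest of them, or $+\infty$ if this index exceeds $n$. Algorithms 1 and 2 are split conformal methods. They therefore satisfy $\mathbb P(Y\in\widetilde C(X))\ge1-\alpha$ for every distribution (Vovk, Gammerman and Shafer, 2005). All proofs are given in the Appendix.

### 2.1 Homoscedastic case

**Algorithm 1** (Lugosi and Matabuena).

1. Fit a center $\widetilde m$ on $n_1$ observations.
2. Compute the conformal quantile $\widetilde w$ of $d(Y_i,\widetilde m(X_i))$ on the other $n_2$ observations.
3. Return $\mathcal B(\widetilde m(x),\widetilde w)$.

**Assumption 1.** The model is homoscedastic and $G$ is $L$-Lipschitz.

**Theorem 2.** *If $\mathcal Y$ is convex and Assumption 1 holds, then Algorithm 1 satisfies*
$$\mathbb E\,\varepsilon(\widetilde C)\le6\big(L^2\,\mathbb E\,\mathcal E(\widetilde m)\big)^{1/3}+3/\sqrt{n_2}.$$

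### 2.2 Heteroscedastic case

Fix a countable algebra generating the Borel sets of $\mathcal X$. List as $f_1,f_2,\dots$ the simple maps over this algebra with values in a countable dense subset of $\mathcal Y$. List as $r_1,r_2,\dots$ those with nonnegative rational values. By inserting repetitions of the constants $o$ and $0$, we arrange that $d(f_j,o)\le j$ and $r_j\le j$.

**Algorithm 2.** Split the data into three nearly equal parts, and let $J=\lfloor n^{1/7}\rfloor$.

1. On the first part, choose $\widetilde m\in\{f_1,\dots,f_J\}$ to minimize the empirical Fréchet risk. Put $S=d(Y,\widetilde m(X))$.
2. On the second part, choose $\widetilde r\in\{r_1,\dots,r_J\}$ to minimize the average of $\alpha\widetilde r(X)+(S-\widetilde r(X))_+$.
3. On the third part, compute the conformal quantile $\widetilde w$ of $S-\widetilde r(X)$.
4. Return $\mathcal B(\widetilde m(x),\widetilde r(x)+\widetilde w)$.

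**Assumption 2.** For almost every $x$, the equation $G_x(t)=\tau$ has exactly one solution, and $G_x$ is continuous there.

**Theorem 3.** *If $\mathcal Y$ is convex and Assumption 2 holds, then Algorithm 2 is consistent.*

**Remark 1.** Assumption 2 is the quantile condition of Lugosi and Matabuena. Their conditions on the existence, uniqueness and estimability of $m$ have all been removed.

### 2.3 The limits of consistency

From now on there are no covariates, unless stated otherwise.

**Theorem 4.** *A separable Banach space is reflexive if and only if the following holds for every equivalent norm: some estimator converges in probability to the Fréchet mean, for every boundedly supported distribution with a unique Fréchet mean. In a nonreflexive space, the failure already occurs among distributions satisfying Assumptions 1 and 2.*

There are thus models in which the oracle ball is consistently estimable and its center is not. The next result shows that some geometric condition is needed for the ball too.

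**Theorem 5.** *There is a bounded, complete, separable metric space on which no region is consistent for all distributions that have a unique Fréchet mean and satisfy Assumptions 1 and 2.*

### 2.4 Minimax rates

Let $\mathcal Y=E$ be a separable Banach space, and suppose $\|Y\|\le1$. Empirical minimizers of nonsmooth convex losses can overfit in infinite dimension (Shalev-Shwartz et al., 2010), so we average them.

**Algorithm 3** (bagged Fréchet mean). Fix a dense sequence in the ball of radius 2.

1. For each $A\subset\{1,\dots,n\}$, let $c_A$ be the first term at which $\sum_{i\in A}\|Y_i-\cdot\|^2$ is within 1 of its infimum over $E$.
2. Return $\widetilde m=2^{-n}\sum_Ac_A$.

Such a term exists, since every point outside that ball is no better than $0$. With independent uniform signs $\sigma_i$, define
$$\eta_n=\sup_{g_i\in E^*,\ \|g_i\|\le1}\ \frac1n\,\mathbb E\Big\|\sum_{i=1}^n\sigma_ig_i\Big\|.$$

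**Proposition 6.** *Algorithm 3 satisfies $\mathbb E\,\mathcal E(\widetilde m)\le26\,\eta_{n+1}$.*

Recall that $E^*$ has type $t\in[1,2]$ if $\mathbb E\|\sum\sigma_ig_i\|\le C(\sum\|g_i\|^t)^{1/t}$ for all finite families. Let $\kappa$ be the supremum of these $t$, and put
$$q=\kappa/(\kappa-1)\in[2,\infty].$$
Equivalent norms have the same $q$.

For a given norm, let $\mathcal P_L$ consist of the distributions on its unit ball that have a unique Fréchet mean and satisfy Assumption 1. Define
$$M_n=\inf_{\widetilde C}\ \sup_{P\in\mathcal P_L}\mathbb E\,\varepsilon(\widetilde C).$$

**Theorem 7.** *Let $E$ be an infinite-dimensional separable Banach space.*

*(a) Suppose $q<q'<\infty$. For every equivalent norm and every $L$, there is $C$ such that*
$$M_n\le C\,n^{-1/(3q')}.$$
*This bound is attained by Algorithm 1, with an even split and the center from Algorithm 3. If $E^*$ has type $\kappa$, one may take $q'=q$.*

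*(b) For every $\delta>0$, there are a norm with $\|\cdot\|\le\|\cdot\|'\le(1+\delta)\|\cdot\|$ and constants $L,c>0$ such that, for this norm and all $n\ge2$,*
$$M_n\ge\frac{c\,n^{-1/(3q)}}{\log^2n}\quad\text{if }q<\infty,\qquad\qquad M_n\ge c\quad\text{if }q=\infty.$$

In particular, oracle balls are uniformly learnable under all equivalent norms if and only if $E^*$ has some type greater than 1. Part (b) applies to regions of any shape, with or without a coverage guarantee. So neither the restriction to balls nor conformal validity affects the exponent.

**Example 2.** For $L^r[0,1]$ with $1<r<\infty$, the exponent is $1/(3\max\{r,2\})$. For the Hilbert norm itself, Algorithm 1 with the sample mean has error $O(n^{-1/2})$. Part (b) shows that this rate is destroyed by arbitrarily small perturbations of the norm, while part (a) shows that $n^{-1/6}$ always survives.

**Remark 2.** The upper bound extends to regression. Suppose Assumption 1 holds, $\|Y\|\le1$, $\eta_n\le Cn^{-1/q}$, and $m$ is $a$-Hölder on $[0,1]^D$ with $a\le1$. Apply Algorithm 3 in each of $J^D$ equal cubes. The count $N_A$ in a cube satisfies $\mathbb P(X\in A)\,\mathbb E(N_A+1)^{-1}\le1/n$. Proposition 6 and Jensen's inequality then give $\mathbb E\,\mathcal E(\widetilde m)=O(J^{-a}+(J^D/n)^{1/q})$. Optimizing $J$ in Theorem 2 gives error $O(n^{-a/(3(qa+D))})$. We do not claim that this regression rate is optimal.

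Finally, consider one fixed convex space of diameter at most 1. Let $V(P)=\inf_c\mathbb E_P\,d^2(Y,c)$ be the Fréchet variance, let $P_n$ be the empirical measure, and set
$$\beta_n=\sup_P\{V(P)-\mathbb EV(P_n)\},\qquad I_n=\inf_{\widetilde\rho}\sup_P\mathbb E|\widetilde\rho(Y)-\rho(Y)|,$$
where $\widetilde\rho$ is built from $n$ observations. The loss in $I_n$ is the probability of $\{\widetilde\rho\le t\}\triangle\{\rho\le t\}$, integrated over the radius $t$.

**Proposition 8.** *For all $n$ and $N$, we have $I_n\le\sqrt{\beta_{n+1}}$ and $\beta_N\le4I_n+(n+1)^2/N$. Hence $I_n\to0$ if and only if $\beta_n\to0$.*

**Example 3.** In $C[0,1]$, let $P$ be uniform on $\pm e_1,\dots,\pm e_k$, where the $e_i$ are disjointly supported and have norm 1. Then $V(P)=1$. If no index is sampled twice, half the sum of the observations shows that $V(P_n)\le1/4$. Letting $k\to\infty$, we see that the supremum metric admits no uniform rate for the integrated error, although Theorem 3 applies to it.

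## 3 Discussion

The oracle region depends on the Fréchet mean only through its distances to the responses. In a convex space these distances are determined by the risk, even when the mean is not. This explains why the ball is consistently estimable in every separable Banach space, with uniform rates governed by Rademacher type, while estimability of the center is governed by reflexivity.

The results have three limitations. The lower bound in Theorem 7 concerns an unfavorable norm and loses a logarithmic factor, so particular norms may allow faster rates. Algorithms 2 and 3 are not designed to be computationally efficient. Finally, Lemma 1 uses a single metric, and does not cover a center fitted in one metric with a ball drawn in another.

## Appendix

### A.1 Proof of Lemma 1

Consider the functions $h(X,Y)\in L^2$ such that $h\ge d(Y,f(X))$ for some countably valued measurable $f$. Applying Definition 2 to each pair of values shows that they form a convex set. Let $\mathcal K$ be its closure.

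By separability, every measurable map is a uniform limit of countably valued ones. Hence $\mathcal K$ contains $d(Y,f(X))$ whenever $R(f)<\infty$. The element $\rho$ of least norm in $\mathcal K$ therefore satisfies $\|\rho\|_2^2=\inf R$. The projection inequality
$$\|h-\rho\|_2^2\le\|h\|_2^2-\|\rho\|_2^2,\qquad h\in\mathcal K,$$
gives (1). Uniqueness follows by applying (1) along a minimizing sequence, and the last claim by taking $f=m$. ∎

### A.2 Proof of Theorem 2

Condition on $\widetilde m$, and put $S=d(Y,\widetilde m(X))$ and $e=\mathcal E(\widetilde m)$. By (1), for all $w$ and $t>0$,
$$\mathbb P(\{S\le w\}\triangle\{\rho\le w\})\le\mathbb P(|S-\rho|>t)+\mathbb P(|\rho-w|\le t)\le e/t^2+2Lt.$$
The infimum over $t$ is $\Delta=3(L^2e)^{1/3}$. In particular, the distribution function $H$ of $S$ satisfies $\|H-G\|_\infty\le\Delta$.

If $\widetilde w=\infty$, the error is $\alpha<1/n_2$. Otherwise, let $\widehat H$ be the empirical distribution function of the calibration scores, and let $U=\|\widehat H-H\|_\infty$. We have $\widehat H(\widetilde w)\ge\tau$ and $\widehat H(\widetilde w-)\le\tau+1/n_2$. Since $G$ is continuous,
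$$\varepsilon(\widetilde C)\le\Delta+|G(\widetilde w)-\tau|\le2\Delta+U+1/n_2.$$
The Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(U>u)\le2e^{-2n_2u^2}$ (Massart, 1990) gives $\mathbb EU\le2/\sqrt{n_2}$. Jensen's inequality completes the proof. ∎

### A.3 Proof of Theorem 3

*The center.* For $j\le J$,
$$|d^2(Y,f_j(X))-d^2(Y,o)|\le J(2d(Y,o)+J).$$
Summing standard deviations, the expected maximal empirical deviation of these $J$ variables is $O(J^3/\sqrt n)=o(1)$. The $f_j$ approximate in $L^2$ every map of finite risk. Thus $\mathbb E\,\mathcal E(\widetilde m)\to0$, and (1) gives $\mathbb E|S-\rho|\to0$.

*The radius.* Let $\Phi(g)=\mathbb E[\alpha g(X)+(\rho-g(X))_+]$. This loss is 1-Lipschitz in both $g$ and $\rho$. After subtracting its value at $g=0$, the same argument gives
$$\mathbb E\,\Phi(\widetilde r)\le\min_{j\le J}\Phi(r_j)+2\,\mathbb E|S-\rho|+O(J^2/\sqrt n).$$
Markov's inequality gives $r(X)\le\mathbb E[\rho\mid X]/\alpha$, so $r(X)$ is integrable and the right side tends to $\Phi(r)$. Moreover,
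$$\Phi(g)-\Phi(r)=\mathbb E\int_{r(X)}^{g(X)}(G_X(t)-\tau)\,dt.$$
The inner integral is nonnegative. By Assumption 2, on $\{|g-r|>\delta\}$ it is at least a positive function of $X$ and $\delta$ alone. Hence $\widetilde r(X)-r(X)\to0$ in probability.

*Calibration.* It follows that $S-\widetilde r(X)\to W=\rho-r(X)$ in probability. For every $\delta>0$, we have $\mathbb P(W\le-\delta)<\tau<\mathbb P(W\le\delta)$. Chebyshev's inequality on the third part of the data then gives $\widetilde w\to0$ in probability. Since $\mathbb P(W=0)=0$, the events $\{S-\widetilde r(X)\le\widetilde w\}$ and $\{W\le0\}$ differ with probability tending to zero. ∎

### A.4 Proofs of Theorems 4 and 5

**Reflexive spaces.** Write $F_P(z)=\mathbb E_P\|Y-z\|^2$. Metrize weak convergence by $D(P,Q)=\sum_j2^{-j}|P\phi_j-Q\phi_j|$, with suitable continuous $\phi_j:E\to[0,1]$. Then $\mathbb E\,D(P_n,P)\le n^{-1/2}$.

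For a closed ball $B$ and an integer $a$, let $\mathcal Q(B,a)$ consist of the laws supported in $\mathcal B(0,a)$ for which $\inf_BF_P=\inf_EF_P$. This set is closed. Indeed, weak convergence of such laws implies uniform convergence of $F_P$ on bounded sets, and $\inf_EF_P$ may be taken over $\mathcal B(0,2a)$. By reflexivity, $F_P$ attains its infimum on $B$. So a law supported in $\mathcal B(0,a)$ with a unique mean $m$ belongs to $\mathcal Q(B,a)$ exactly when $m\in B$.

For each $j\ge1$, enumerate the pairs $(B,a)$ in which $B$ has radius $2^{-j}$ and center in a fixed countable dense set. Let $z_{n,j}$ be the center in the first pair with $D(P_n,\mathcal Q(B,a))\le n^{-1/4}$. With probability tending to one, this is the first pair with $P\in\mathcal Q(B,a)$, because the finitely many earlier sets are at positive distance from $P$. In that case $\|z_{n,j}-m\|\le2^{-j}$.

Output $z_{n,J}$, where $J\le n$ is maximal such that $\|z_{n,i}-z_{n,i-1}\|\le3\cdot2^{-i}$ for all $2\le i\le J$. For each fixed $j$, with probability tending to one, $J\ge j$ and $\|z_{n,J}-m\|\le4\cdot2^{-j}$. This proves consistency.

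**An obstruction.** Give $\Theta=\{0,1\}^{\mathbb N}$ a product metric bounded by 1. Let $\chi(\theta)$ indicate that $\theta$ has infinitely many ones. Suppose $\theta\mapsto P_\theta$ is continuous in total variation. Then no $[0,1]$-valued statistics converge in probability to $\chi(\theta)$ for all $\theta$. Otherwise their expectations would be continuous functions converging pointwise to $\chi$. By Baire's theorem $\chi$ would have a point of continuity, and it has none.

We use the following countable family of closed sets $A_i$, indexed by pairs $i=(k,l)\in\mathcal I$:

- For $k,l\ge1$, $A_{k,l}$ consists of the sequences whose $k$-th one is at position $l$.
- For $l\ge0$, $A_{0,l}$ consists of those whose last one is at position $l$, with $A_{0,0}=\{0\}$.

We set $\operatorname{dist}(\theta,\varnothing)=1$.

**Nonreflexive spaces.** Such a space contains a bounded basic sequence on which some $f\in E^*$ is identically 1 (Singer, 1962; Pełczyński, 1962). Let $M$ bound the norms of its terms. Discard two terms and index the rest by $\{*\}\cup\mathcal I$. Their closed span $H_0$ lies in a closed subspace $H$ of codimension two.

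Write $z\in H_0$ as $tx_*+\sum_ip_ix_i$, and impose
$$t,\ p_i,\ p_{0,l}+t\in[0,1],\qquad p_{k,l}-2^{-k}t\in[-1,0]\ \ (k\ge1),\qquad f(z)-t=1.$$
The last equation says that $\sum_i p_i=1$. Given $\theta$, impose also $p_i=0$ whenever $\theta\notin A_i$. For each $k$, at most one $p_{k,l}$ can then be nonzero.

If $\theta$ has $K<\infty$ ones, the constraints give $1\le1-t+t(1-2^{-K})$, so $t=0$. If it has infinitely many, they give $t=1$. In both cases there is exactly one solution $z_\theta$. It satisfies $t(z_\theta)=\chi(\theta)$ and $\|z_\theta\|\le2M$.

Enumerate all these constraints, including the optional ones, as $a_j\le\phi_j(z)\le b_j$. Each $\phi_j$ equals 1 at some basis vector. So there is $u_j\in H_0$ with $\|u_j\|\le M$ and $\phi_j(u_j)=(a_j+b_j)/2$. Put
$$Z_j=\{z\in H_0:\|z\|\le3M,\ |\phi_j(z)|\le(b_j-a_j)/2\}.$$
The sets $u_j+Z_j$, over the constraints imposed at $\theta$, intersect exactly in $z_\theta$.

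Identify $E$ with $H\oplus\mathbb R^2$, and let $v_j=(\cos(1/j),\sin(1/j))$. Take as new unit ball $B'$ the closed convex hull of the unit ball of $H$ and all the sets $Z_j\pm v_j$. It is a bounded symmetric neighborhood of zero, so it defines an equivalent norm $\|\cdot\|'$.

Let $\ell_j$ be the inner product of the $\mathbb R^2$ component with $v_j$. It equals 1 on $Z_j+v_j$, and its supremum over all the other generating sets is less than 1. Hence $B'\cap\{\ell_j=1\}=Z_j+v_j$. For $s>0$,
$$\tfrac12\sum_{\sigma=\pm1}\big(\|u_j+\sigma sv_j-z\|'\big)^2\ge s^2+\ell_j(z)^2,$$
and the left side equals $s^2$ exactly when $z\in u_j+sZ_j$.

Let $P_\theta$ be the law of $u_j+\sigma sv_j$, with $j,\sigma,s$ independent, $\sigma$ a uniform sign and $s$ uniform on $[1,2]$. The index $j$ has weight proportional to $2^{-j}$, multiplied by $\operatorname{dist}(\theta,A_i)$ for the optional constraint $p_i=0$. This family is continuous in total variation. The unique Fréchet mean of $P_\theta$ is $z_\theta$, and $\rho=s$, so Assumptions 1 and 2 hold.

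Extend $t$ continuously to $E$. Applying it to a consistent estimator of $z_\theta$, and truncating to $[0,1]$, would estimate $\chi$. This proves Theorem 4. ∎

**Proof of Theorem 5.** The space consists of candidates and data points.

- A candidate is either a pair $(0,l)$, which *uses* the index $(0,l)$, or a sequence $c\in\mathbb N^{\mathbb N}$, which uses all the indices $(k,c_k)$. Two sequences that first differ at $k$ are at distance $2^{-k}$. Other distinct candidates are at distance 2.
- A data point is $(i,s)$, where $s\in[0,1]$ and $i$ is in $\mathcal I$ or is one of four extra indices used by no candidate. Two data points are at distance $|s-s'|$ if their indices agree, and 8 otherwise.
- The distance from $(i,s)$ to a sequence is $4+s$, and to a pair it is $5-s$. In either case, add $2^{-k}$ if the candidate uses $i=(k,l)$.

These last distances lie in $[4,6]$ and are 1-Lipschitz in each argument, so the triangle inequality holds. The space is bounded, complete and separable.

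Under $P_\theta$, let $s$ be uniform and independent of $i$. Give the $j$-th element $i$ of $\mathcal I$ mass $2^{-j}\operatorname{dist}(\theta,A_i)/4$, and divide the remaining mass equally among the extra indices.

Each index has mass at most $1/4$, so every data point has Fréchet risk at least 48. A candidate has risk at least $\mathbb E(4+s)^2<25$, with equality exactly when $\theta\in A_i$ for every index it uses. Exactly one candidate has this property. It is a sequence if $\chi(\theta)=1$, and a pair otherwise.

Thus $\rho$ is uniform on $[4,5]$. Almost surely, the oracle region is $\{s\le\tau\}$ if $\chi=1$ and $\{s\ge\alpha\}$ if $\chi=0$. Fix an extra index $i$. For a consistent region, the proportion of $s\in[0,\min(\alpha,\tau))$ with $(i,s)\in\widetilde C$ would converge to $\chi(\theta)$, which is impossible. ∎

### A.5 Proofs of Proposition 6 and Theorem 7(a)

Fix $N=n+1$ observations and put $f_i(z)=\|Y_i-z\|^2$. Let $A=\{i\le N:\sigma_i=1\}$ and
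$$a_i=\mathbb E_\sigma[c_A\mid i\notin A],\qquad b_i=\mathbb E_\sigma[c_A\mid i\in A].$$
Then $a_i$ is the output of Algorithm 3 with $Y_i$ left out, and $b_i-a_i=2\,\mathbb E_\sigma[\sigma_ic_A]$.

Take a subgradient $g_i$ of $f_i$ at $a_i$. We have $\|g_i\|\le6$ and $\|c_A\|\le2$, so
$$\sum_i\big(f_i(a_i)-f_i(b_i)\big)\le\sum_ig_i(a_i-b_i)=-2\,\mathbb E_\sigma\Big[\Big(\sum_i\sigma_ig_i\Big)(c_A)\Big]\le24N\eta_N.$$
By Jensen's inequality and the choice of $c_A$, for every $z$,
$$\sum_if_i(b_i)\le2\,\mathbb E_\sigma\sum_{i\in A}f_i(c_A)\le\sum_if_i(z)+2.$$
Add these bounds, divide by $N$, and take expectations over the data. Since $a_i$ is independent of $Y_i$ and $\eta_N\ge1/N$, this proves Proposition 6.

If $E^*$ has type $q'/(q'-1)$, then $\eta_N\le CN^{-1/q'}$ for every equivalent norm, with $C$ depending on the norm. Theorem 2 now gives part (a). ∎

### A.6 Proof of Theorem 7(b)

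We build a distribution in which one coordinate of the mean is nearly proportional to $k^{-1}\sum_i|\theta_i|$, a quantity that is hard to estimate. A small group of responses near the boundary makes this coordinate visible in the oracle ball.

**Step 1: a finite-dimensional model.** Fix $K\ge1$ and positive integers $k,h$. With the convention $k^{-1/\infty}=1$, put
$$\gamma=\frac1{2h^2},\qquad p=\frac{\min(\alpha,\tau)}{10}\min\big(k^{-1/q},\gamma\big)^{1/3},\qquad b=K+\frac52,\qquad\lambda=\frac{p^2}b.$$
On $\mathbb R^k\times\mathbb R\times\mathbb R$, define the norm
$$\nu(x,w,u)=\max\{\|x\|_\infty,\ |w|+\lambda|u|,\ |u|\}\le2\|(x,w,u)\|_q.$$
Let $s_0=2+\tau$ and $\mathcal J=[s_0-4p,s_0+4p]\subset[2,3]$. For $\theta\in[-1,1]^k$, generate $Y$ as follows, with $\sigma'$ an independent uniform sign.

- With probability $1-p$, draw a *bulk point* $Y=(\sigma se_i,\ \sigma'(s-\lambda),\ 1)$. Here the cell $i$ is uniform on $\{1,\dots,k\}$, the sign $\sigma$ has mean $\theta_i$ given $i$, and $s$ is independent and uniform on $[2,3]$.
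- With probability $p$, draw a *probe* $Y=(0,0,\sigma's)$, with $s$ uniform on $\mathcal J$.

Let $u^*\in[0,p]$ be the unique solution of
$$pu^*=(1-p)\,\lambda\,\frac1k\sum_i(b|\theta_i|-\lambda u^*)_+.\tag{2}$$
Put $v=\lambda u^*\le p^3$. Let $x_i^*$ be $b\theta_i$ clipped to $[-v,v]$, and let $m=(x^*,0,u^*)$. Then $\|m\|_q\le p^3k^{1/q}+p\le1$. Also, $\nu(Y-m)$ equals $s-\sigma x_i^*$ for bulk points and $s-\sigma'u^*$ for probes.

We claim that $m$ minimizes $\mathbb E(K+\nu(Y-z))^2$. Put $\varrho=K+\nu(Y-m)$ and let $z=(x,w,u)$ be arbitrary. For a bulk point,
$$\nu(Y-z)-s\ge\max\{-\sigma x_i,\ -\sigma'w-\lambda u\}.$$
Here $\varrho$ does not depend on $\sigma'$, and the average of the right side over $\sigma'$ is at least $\max\{-\sigma x_i,-\lambda u\}$.

Set $A_\pm=\mathbb E[\varrho\,\mathbb I\{\sigma=\pm1\}\mid\text{cell }i]\ge0$. Then $A_+-A_-=b\theta_i-x_i^*$, and
$$\begin{aligned}\mathbb E[\varrho\,(\nu(Y-z)-s)\mid\text{cell }i]&\ge A_+\max\{-x_i,-\lambda u\}+A_-\max\{x_i,-\lambda u\}\\&\ge-|A_+-A_-|\,\lambda u=-(b|\theta_i|-v)_+\,\lambda u.\end{aligned}$$
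For probes,
$$\mathbb E[\varrho\,(\nu(Y-z)-s)\mid\text{probe}]\ge\mathbb E[-\varrho\,\sigma'u\mid\text{probe}]=u^*u.$$
All these inequalities are equalities at $z=m$. By (2), the weighted sum of the lower bounds is zero for every $u$. Therefore $\mathbb E[\varrho\,(K+\nu(Y-z))]\ge\mathbb E\varrho^2$, and the Cauchy–Schwarz inequality proves the claim.

Finally, with $\bar\theta=k^{-1}\sum_i|\theta_i|$, equation (2) gives
$$(1-p)p\,(\bar\theta-p^3)\le u^*\le(1-p)p\,\bar\theta.\tag{3}$$

**Step 2: one norm for all sample sizes.** For each $n$, take
$$(k,h)=(100n,\ \lceil\log n\rceil+1)\ \text{ if }q<\infty,\qquad(k,h)=(100n^2,\ 1)\ \text{ if }q=\infty.$$
Restrict the $\theta_i$ to multiples of $1/h$, and write $\nu_n$ for the resulting norm.

We use the theorem of Maurey and Pisier (1976): an infinite-dimensional Banach space whose types have supremum $\kappa$ contains, for every $j$, vectors $g_1,\dots,g_j$ such that
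$$\tfrac12\|a\|_\kappa\le\Big\|\sum_ia_ig_i\Big\|\le\|a\|_\kappa\qquad\text{for all }a\in\mathbb R^j.$$
Passing to a closed subspace of finite codimension does not change $\kappa$.

Choose $e\in E$ and $\phi\in E^*$ with $\|e\|=\|\phi\|=\phi(e)=1$. We construct maps $T_n:E\to\ell_q^{k+2}$, and finitely many lifted vectors for each $n$, by induction.

Let $W$ be spanned by $\phi$ and the coordinates of the earlier maps. Let $F\subset E$ be finite-dimensional and contain $e$ and all earlier lifts. Enlarge $F$ so that $\|\psi\|\le2\|\psi|_F\|$ for all $\psi\in W$. Choose $g_1,\dots,g_{k+2}\in F^\perp$ by the Maurey–Pisier theorem, and put $T_n=(g_i)$. Then $\|T_n\|\le1$.

For $g\in F^\perp$ and $\psi\in W$, we have $\|\psi\|\le2\|g-\psi\|$, and hence $\|g\|\le3\|g-\psi\|$. So the restriction of $g$ to $E_0=\bigcap_{\psi\in W}\ker\psi$ has norm $\operatorname{dist}(g,W)\ge\|g\|/3$. The adjoint of $T_n|_{E_0}$ is therefore bounded below by $1/6$. By duality, every $z\in\ell_q^{k+2}$ has a preimage in $E_0$ of norm at most $7\|z\|_q$.

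Lift the coordinate vectors in this way, and extend linearly to a map $\Lambda$. Also lift each of the finitely many means $m$ to a vector $m'$. Then $\|\Lambda Y\|\le49$ and $\|m'\|\le7$. By construction, the lifts at stage $n$ are annihilated by $\phi$ and by every $T_l$ with $l\ne n$.

Let $\zeta=\min(\delta,1)/3$, and define
$$\|z\|'=\max\Big\{\|z\|,\ (1+\zeta)|\phi(z)|+\zeta\sup_l\nu_l(T_lz)\Big\}\le(1+\delta)\|z\|.$$
Put $R_0=56/\zeta$, and use $K=(1+\zeta)R_0/\zeta$ in Step 1. With a further independent uniform sign $\sigma''$, observe $Y'=\sigma''R_0e+\Lambda Y$. For every $z\in E$,
$$\mathbb E_{\sigma''}\|Y'-z\|'\ge\zeta\big(K+\nu_n(Y-T_nz)\big).$$
Since $\|Y'-m'\|\le R_0+56=\zeta K$, we also have $\|Y'-m'\|'=\zeta\varrho$. By Step 1 and Jensen's inequality, $m'$ is a Fréchet mean of $Y'$.

To make it unique, mix in the law of $m'+te'$ with weight $\xi=\min\{p,1/(100n)\}$, where $\|e'\|'=1$ and $t$ is uniform on $[-1,1]$. By symmetry, the risk of this component at $m'+z$ is at least $\mathbb E\max(|t|,\|z\|')^2$. It is therefore uniquely minimized at $m'$.

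The mixture is supported in the ball of radius $\zeta(K+3)$, and its oracle score has density at most $2/\zeta$. After rescaling, it belongs to $\mathcal P_L$ with $L=2(K+3)$. Rescaling does not affect the error, so we omit it below.

**Step 3: a region yields an estimator of $u^*$.** Write the oracle radius as $\zeta(K+r^*)$. The distribution function of $\rho/\zeta-K$ is within $v+p+\xi\le3p$ of the uniform one on $[2,3]$. Hence $|r^*-s_0|\le3p$.

A probe is in the oracle ball exactly when $s\le r^*+\sigma'u^*$, and both thresholds lie in $\mathcal J$. Given $\widetilde C$, let $a_\pm$ be the length of the set of $s\in\mathcal J$ whose probe with $\sigma'=\pm1$ belongs to $\widetilde C$, averaged over $\sigma''$. Put $\widehat u=(a_+-a_-)/2$. For the oracle ball this equals $u^*$. Each sign $\sigma'$ carries probe density $(1-\xi)/16\ge1/17$ on $\mathcal J$, so
$$\varepsilon(\widetilde C)\ge\tfrac2{17}\,|\widehat u-u^*|.\tag{4}$$

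**Step 4: two priors.** Let $B\sim\operatorname{Bin}(2h,1/2)$. For $j=0,1$, let $\mu_j$ be the law of $(B-h)/h$ given $B-h\equiv j\pmod2$.

Integration against $\mu_1-\mu_0$ is a multiple of a finite difference of order $2h$. Thus the moments of order less than $2h$ agree. The second difference of $|\cdot|$ on the integers is twice the indicator of $0$, which gives
$$\int|t|\,d(\mu_1-\mu_0)=\frac{4^{1-h}}h\binom{2h-2}{h-1}\ge\frac1{h(2h-1)}\ge\gamma.$$

Under prior $j$, draw the $\theta_i$ independently from $\mu_j$. The signs observed in a cell visited fewer than $2h$ times have the same law under both priors. Some cell is visited at least $2h$ times with probability at most $k(n/k)^{2h}\le0.01$. The added component is sampled with probability at most $n\xi\le0.01$. The two laws of the data are therefore within $0.02$ in total variation.

By Chebyshev's inequality, $\bar\theta$ is within $\gamma/8$ of its mean except with probability $16/(k\gamma^2)$. This is at most $0.01$ for large $n$. On these events, (3) places $u^*$ in two fixed intervals separated by at least $p\gamma/2$.

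Test the priors by comparing $\widehat u$ with the midpoint of the gap. The two error probabilities sum to at least $0.98$. So, under one of the priors, $|\widehat u-u^*|\ge p\gamma/4$ with probability at least $0.48$. By (4),
$$M_n\ge p\gamma/100.$$
For large $n$, this is of order $n^{-1/(3q)}/\log^2n$ if $q<\infty$, and is a positive constant if $q=\infty$. Since $M_n$ is nonincreasing, decreasing $c$ covers the remaining $n$. ∎

### A.7 Proof of Proposition 8

Let $\widetilde\rho(y)$ be the value at $y$ of the oracle score for the empirical measure of $Y_1,\dots,Y_n,y$. This is measurable: the vector of scores is the least-norm point of a closed convex set that varies continuously with the sample in Hausdorff distance.

Apply (1) to this empirical measure and use exchangeability. For every $c\in\mathcal Y$,
$$\mathbb E\big(\widetilde\rho(Y)-d(Y,c)\big)^2\le\mathbb E\,d^2(Y,c)-\mathbb EV(P_{n+1}).$$
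Letting $c$ run through a minimizing sequence gives $\mathbb E(\widetilde\rho-\rho)^2\le\beta_{n+1}$.

Conversely, suppose an estimator has worst-case error $I$. We may truncate it to $[0,1]$. Then $|\mathbb E_P\,\widetilde\rho(Y)^2-V(P)|\le2I$ for every $P$. Apply this both to $P$ and to the random measure $P_N$. Unconditionally, $n+1$ draws from $P_N$ can be coupled with independent draws from $P$ so that they agree unless an index repeats. That event has probability at most $(n+1)^2/N$. Hence $V(P)-\mathbb EV(P_N)\le4I+(n+1)^2/N$. ∎
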